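# Subspace Inference Beyond the Laplace Approximation: $k^{\Theta(1/\varepsilon^2)}$ Dimensions Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace inference confines the weights of a Bayesian neural network to a low-dimensional affine space. Under the linearized Laplace approximation, $k$ dimensions reproduce the joint law of $k$ outputs, with no tempering and no widening of the prior. We determine what remains true without linearization. For every network with a square-integrable Jacobian and Gaussian weights, $(1000k)^{O(1/\varepsilon^2)}$ dimensions reproduce the joint law up to relative Wasserstein error $\varepsilon$, whatever the number of parameters. An explicit network shows that the order of the exponent is optimal. The subspace is built by a randomized iteration that uses no labels. For classifiers that are polynomial in their weights, it reproduces the exact joint posterior predictive in total variation for any given training labels. For linearized networks with an exact log-concave likelihood, we also obtain a polynomial dimension that is independent of the size of the training set.

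## 1 INTRODUCTION

Inference over all $p$ weights of a Bayesian neural network (NN) is rarely feasible. Subspace inference (Izmailov et al., 2019; Daxberger et al., 2021) writes the weights as $\theta=a+P\mu$ with $\mu\in\mathbb R^s$ and $s\ll p$, and infers only $\mu$. It rests on the hypothesis that a small subspace can carry the predictive uncertainty of the whole network.

Faller and Martin (2026) confirm this hypothesis for the linearized Laplace approximation (LA). They identify the optimal subspace for a given set of $k$ outputs, and it is exact at $s=k$. They neither temper the posterior nor enlarge the prior variance. Their argument applies because a linear function of Gaussian weights is determined in law by its mean and covariance.

For the network itself this reduction is unavailable. The joint law of $k$ outputs, which matters for decisions based on several predictions (Wen et al., 2021), has exponentially many degrees of freedom at fixed resolution. The Jacobian also turns as the weights move, so all $p$ directions can be equally relevant on average. It is thus not evident that any dimension independent of $p$ suffices, let alone one polynomial in $k$.

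We prove the following.

1. For every NN, a dimension polynomial in $k$ reproduces the joint law of the outputs at any fixed relative accuracy $\varepsilon$ (Theorem 1). We assume nothing about width, depth or spectral decay.
2. The worst-case dimension is $k^{\Theta(1/\varepsilon^2)}$. For NNs of degree $d$ in their weights, its order lies between $k^d$ and $k^{d+1}$ (Theorem 2 and Corollary 1). The linearized LA is the case $d=1$.
3. The same label-free subspace controls the exact posterior predictive. For polynomial classifiers the guarantee holds in total variation for any given training labels (Theorem 3).
4. For a linearized NN with an exact log-concave likelihood, a polynomial in the number of test outputs alone suffices (Theorem 4).

Sections 2 and 3 cover earlier work and notation. Section 4 gives the dimension bounds and the construction, and Section 5 treats exact posteriors. The proofs are in the Appendix.

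## 2 RECENT WORK

**Subspace Inference.** Izmailov et al. (2019) sample in very small subspaces and temper the posterior. Daxberger et al. (2021) select individual weights and rescale their prior. The optimality results of Faller and Martin (2026) and Raha et al. (2026) concern linearized Gaussian models, as does the related work of Spantini et al. (2017) on inverse problems. Sharma et al. (2023) show that suitably large partially stochastic NNs can represent general conditional laws. In our problem the network is given and cannot be enlarged.

**Dimension Reduction in Gaussian Space.** Active subspace methods keep the leading eigenvectors of an averaged Gauss-Newton matrix (Zahm et al., 2020; Flynn et al., 2026). The error bound of Zahm et al. is the sum of the discarded eigenvalues, which can remain large until $s$ is comparable to $p$. Regularity lemmas (De and Servedio, 2014; Jones, 2026) approximate Gaussian polynomials using boundedly many variables, but these variables are nonlinear functions of the original ones. Ghazi et al. (2018) preserve correlations of polynomials on a random subspace, in which the variance is inflated by a factor of about $p/s$.

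**Localization.** Our construction is a discrete stochastic localization scheme (Eldan, 2013; El Alaoui and Montanari, 2022). Steering such a scheme towards low rank is an idea we take from the two closest earlier works. Klartag (2018) decomposes a Gaussian into narrower Gaussians of low rank. Eldan et al. (2022) decompose an Ising measure into rank-one models while preserving the integral of a test function. Each constraint preserved in this way costs one dimension, which for a joint law leads to a dimension exponential in $k$. Our steering rule refers to no test function and approximately preserves exponentially many at once. Its analysis uses the hypercontractive argument behind the level-$d$ inequalities (O'Donnell, 2014, Section 9.5).

## 3 TERMINOLOGY AND BACKGROUND

**Setup.** Let $f_\theta(x)\in\mathbb R^C$ be a NN with weights $\theta\in\mathbb R^p$. For inputs $X=(x_1,\dots,x_n)$ we collect the $k=nC$ outputs in $F(\theta)=f_\theta(X)$ and write $J(\theta)$ for the Jacobian. We fix a Gaussian $\gamma=\mathcal N(\theta_0,\Psi)$ with $\Psi\succ0$. It can be the prior, or a Gaussian posterior approximation that is propagated through the nonlinear NN.

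We assume only that $F$ is a Borel function in the Sobolev space of $\gamma$, with
$$T:=\mathbb E_\gamma \operatorname{Tr}\big(J(\theta)\Psi J(\theta)^\top\big)\in(0,\infty).$$
This covers every locally Lipschitz $F$ for which $T$ is positive and finite, including ReLU networks. For the linearized LA, $T$ is the trace of the epistemic predictive covariance. We measure errors relative to $\sqrt T$.

**Subspace Models.** A *subspace model of dimension $s$* is a Gaussian
$$\omega=\mathcal N(a,PP^\top),\qquad P\in\mathbb R^{p\times s},\qquad PP^\top\preceq\Psi. \tag{1}$$
The last condition forbids any inflation of variance. The subspace prior of Faller and Martin (2026) satisfies it relative to the full prior, and their subspace LA satisfies it relative to the full LA. We write $F_\#\omega$ for the law of $F(\theta)$ under $\omega$, and $W_2$ for the quadratic Wasserstein distance.

**Gaussian Analysis.** An affine change of variables gives $\gamma=\mathcal N(0,I_p)$. For a function $\varphi$ of a standard Gaussian vector, let $\varphi^{(j)}$ be its Hermite component of degree $j$. We use the following classical facts (Janson, 1997; for (5), Pisier, 1986):
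$$\mathbb E\|\nabla\varphi\|_F^2=\sum_j j\,\|\varphi^{(j)}\|_2^2, \tag{2}$$
$$\sum_j\rho^{j}\|\varphi^{(j)}\|_2^2\le\|\varphi\|_{1+\rho}^2\qquad(0\le\rho\le1), \tag{3}$$
$$\|\varphi\|_q\le(q-1)^{d/2}\|\varphi\|_2\qquad(q\ge2,\ \deg\varphi\le d), \tag{4}$$
$$\mathbb E|\varphi-\mathbb E\varphi|\le 2\,\mathbb E|\nabla\varphi|. \tag{5}$$
In (2) and (4), $\varphi$ may take values in any Euclidean space.

Let $F_d=\sum_{j\le d}F^{(j)}$. By (2), $\|F-F_d\|_2^2\le T/(d+1)$.

## 4 SUBSPACE MODELS FOR NONLINEAR NETWORKS

A scalar example shows why the linear recipe must change. Take $\gamma=\mathcal N(0,I_p)$ and $F(\theta)=(|\theta|^2-p)/\sqrt p$, which has mean $0$, variance $2$ and $T=4$. A subspace model centred at the mode has mean at most $(s-p)/\sqrt p$. The averaged Gauss-Newton matrix is $4I_p/p$ and prefers no direction. Freezing $p-s$ coordinates at random values leaves a variance of only $2s/p$. The centre has to move, and the directions have to be adapted to it.

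### 4.1 The Dimension Needed for the Joint Law

**Theorem 1 (Polynomial dimension).** *Let $d\ge1$ be an integer, $0<\delta\le1$ and $s\ge(1000k)^{d+1}\delta^{-13}$. There is a random subspace model $\omega$ of dimension at most $s$ with $\mathbb E\,\omega=\gamma$ and*
$$\big(\mathbb E\,W_2^2(F_\#\omega,F_\#\gamma)\big)^{1/2}\le 2\|F-F_d\|_2+6\delta\sqrt T. \tag{6}$$
*In particular, for $0<\varepsilon\le1$, a dimension of at most $(1000k)^{22/\varepsilon^2}$ achieves*
$$\mathbb E\,W_2^2(F_\#\omega,F_\#\gamma)\le\varepsilon^2T.$$

The proof is in Appendix A. The theorem writes $\gamma$ exactly as a mixture of low-dimensional models, most of which have nearly the correct output law. An ensemble cannot match this dependence on $k$. Already for $F_\#\gamma=\mathcal N(0,I_k)$, the Gaussian rate-distortion bound forces it to have at least $\varepsilon^{-k}$ members.

The exponent has to grow with the degree. This holds for all models of the form (1), including those whose centre is atypical for $\gamma$.

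**Theorem 2 (Lower bound).** *Let $d\ge2$ and $k\ge3200d^3$. There are $p$ and a polynomial map $F:\mathbb R^p\to\mathbb R^k$ of degree $d$ such that, for $\gamma=\mathcal N(0,I_p)$, every subspace model with*
$$W_2^2(F_\#\omega,F_\#\gamma)\le \frac{T}{4800\,d}$$
*has dimension at least $10^{-5}\big(k/(16d^3)\big)^d$.*

The map, given in Appendix B, consists of two Gaussian layers with polynomial features between them and a skip connection. For fixed $d$ and fixed small accuracy, the worst-case dimension for degree $d$ therefore lies between constant multiples of $k^d$ and $k^{d+1}$.

For general NNs the exponents agree up to a constant factor. Let $s^*(k,\varepsilon)$ be the least $s$ such that, for all $p$, $\gamma$ and $F$, some subspace model of dimension at most $s$ has $W_2(F_\#\omega,F_\#\gamma)\le\varepsilon\sqrt T$.

**Corollary 1.** *For $0<\varepsilon\le1/100$ and $k\ge\varepsilon^{-12}$,*
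$$k^{1/(120\varepsilon)^2}\le s^*(k,\varepsilon)\le k^{25/\varepsilon^2}.$$

### 4.2 The Construction

If $s\ge p$ we take $\omega=\gamma$. Otherwise we use Algorithm 1, in which $P_j$ denotes the $j$th column of $P$.

---

**Algorithm 1: Gradual Freezing**

**Require:** $Q=F_d$, the number $T$, a dimension $s<p$.

Set $a=\theta_0$ and $P=\Psi^{1/2}\in\mathbb R^{p\times p}$. Repeat:

1. Compute $G=\mathbb E[\nabla Q(\theta)^\top\nabla Q(\theta)]$ for $\theta\sim\mathcal N(a,PP^\top)$.
2. Multiply $P$ on the right by an orthogonal matrix so that $P^\top GP=\operatorname{diag}(m_1,\dots,m_p)$ with $m_1\ge\dots\ge m_p$.
3. Draw a fresh $\zeta\sim\mathcal N(0,I_p)$.
4. If $\sum_{j>s}m_j\le T/s$, **return** the centre $a+\sum_{j>s}\zeta_jP_j$ and the matrix $(P_1,\dots,P_s)$.
5. Otherwise put $r_j=s^{-2}m_s/\max(m_j,m_s)$. Update $a\leftarrow a+\sum_j\sqrt{r_j}\,\zeta_jP_j$, and then $P_j\leftarrow\sqrt{1-r_j}\,P_j$ for all $j$.

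---

Each pass freezes a small fraction of the variance, and a smaller fraction in the directions to which the outputs are currently most sensitive. For affine $F$, the matrix $G$ is constant and the eigenvectors keep their order. The algorithm then returns the span of $\Psi J^\top U_s$, where $U_s$ holds the $s\le\operatorname{rank}J$ leading eigenvectors of $J\Psi J^\top$. These are the optimal directions of Faller and Martin (2026). For nonlinear $F$, the directions turn with the centre.

Call a $C^1$ function $\ell:\mathbb R^k\to[0,1]$ *$\beta$-regular* if
$$|\nabla\ell|\le\beta\sqrt q\;\ell^{1-1/q}\qquad\text{for all }q\ge2. \tag{7}$$
We need two examples.

- The softmax likelihood of $n$ labels is $\sqrt n$-regular, since $|\nabla\log\ell|^2\le2n$.
- For a Borel set $A$ and $\xi\sim\mathcal N(0,I_k)$, the function $\ell(z)=\Pr(z+\sigma\xi\in A)$ is $\sigma^{-1}$-regular. This follows by applying Hölder's inequality to $\partial_u\ell(z)=\sigma^{-1}\mathbb E[1_A(z+\sigma\xi)\langle\xi,u\rangle]$.

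The following lemma says that Algorithm 1 preserves the integral of any such function to small *relative* error, even when the integral is exponentially small.

**Lemma 1.** *Algorithm 1 executes Step 5 at most $s^3$ times in expectation. Its output $\omega$ is a subspace model with $\mathbb E\,\omega=\gamma$. For a $\beta$-regular $\ell$, put $Z=\int\ell(Q)\,d\gamma$ and $Z_\omega=\int\ell(Q)\,d\omega$. Then, for all $q\ge2$,*
$$\mathbb E|Z_\omega-Z|\le6\kappa\,Z^{1-1/q},\qquad \kappa^2:=\frac{\beta^2Tq^d+q^2}{s}. \tag{8}$$

If $Z\ge e^{-K}$ with $K\ge1$, we can take $q=2K$. A dimension polynomial in $K$ and $\beta^2T$ then suffices.

**Unseen Inputs.** For an input distribution $\nu$, regard $f_\theta$ as a square-integrable random element of $L^2(\nu;\mathbb R^C)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of its covariance under $\gamma$, and let $T_\nu$ be the $\nu$-average of the single-input value of $T$. Apply Theorem 1 to the $k$ leading principal coordinates, for which $T\le T_\nu$. Since $\mathbb E\,\omega=\gamma$, the remaining coordinates have the same mean square under $\gamma$ and, on average, under $\omega$. The root mean square Wasserstein error between the laws of the entire random function is therefore at most
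$$\varepsilon\sqrt{T_\nu}+2\Big(\sum_{j>k}\lambda_j\Big)^{1/2}.$$

**Keeping the Prior Precision.** Condition (1) permits a smaller variance than that of $\gamma$. This freedom is unnecessary if $F$ is constant along $s$ independent directions. In whitened coordinates, let the columns of $R$ be an orthonormal basis of these directions, and run the algorithm on their orthogonal complement. Then $P+R(I_s-P^\top P)^{1/2}$ has orthonormal columns and gives the same outputs.

## 5 EXACT POSTERIORS

From here on $\gamma$ is the prior. Subspace inference means applying Bayes' rule to the prior $\omega$ with the unchanged likelihood. We denote the resulting predictive distributions by $p_\omega$, and those of the full model by $p_\gamma$.

### 5.1 Nonlinear Networks

Let $X$ contain both training and test inputs, with labels $Y=(Y_{\rm tr},Y_{\rm te})$. Let $\omega$ be the random model of Section 4.2, which does not depend on $Y$.

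**Theorem 3 (Posterior predictive).**

*(a) Put $c=1/4$ for softmax classification and $c=1/(2\sigma^2)$ for regression with Gaussian noise of variance $\sigma^2$. If $Y_{\rm tr}$ is drawn from the full prior predictive, independently of $\omega$, then*
$$\mathbb E\,D_{\rm KL}\big(p_\gamma(Y_{\rm te}\mid Y_{\rm tr})\,\|\,p_\omega(Y_{\rm te}\mid Y_{\rm tr})\big)\le c\,\mathbb E\,W_2^2(F_\#\omega,F_\#\gamma).$$

*(b) Consider a softmax classifier whose logits have degree at most $d$ in $\theta$, and put $K=1+n\log C+2\sum_i\mathbb E_\gamma|f_\theta(x_i)|$. For every fixed $Y_{\rm tr}$,*
$$\mathbb E\,\operatorname{TV}\big(p_\gamma(Y_{\rm te}\mid Y_{\rm tr}),\,p_\omega(Y_{\rm te}\mid Y_{\rm tr})\big)\le10\sqrt{\frac{nT(2K)^d+4K^2}{s}}.$$

The proof is in Appendix C. If outputs and gradients have bounded second moments at each input, then $T$ and $K$ are $O(n)$. Part (a) and Theorem 1 then give an error of $O(\varepsilon^2)$ per input for every NN. Part (b) gives a total error of $\varepsilon$ with $s=O(n^{d+2}/\varepsilon^2)$ for fixed $d$. It allows misspecified data and arbitrarily multimodal posteriors.

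### 5.2 Linearized Networks With the Exact Likelihood

Now let $F$ be affine, as for a linearized NN (Immer et al., 2021), and let it contain only the $k$ test outputs. Let the training likelihood be proportional to $e^{-V(\theta)}$, where $V\ge0$ is convex and $C^1$ and $|\nabla V|$ grows at most linearly. The softmax likelihood of a linearized NN has this form for every training set.

Write $\pi_\omega\propto e^{-V}\omega$ for the posterior and $\Sigma=\operatorname{Cov}_{\pi_\gamma}(F)$ for the exact epistemic covariance. Fix $\sigma>0$. In this subsection, $p_\omega$ is the law of $Y=F(\theta)+\sigma\xi$, where $\theta\sim\pi_\omega$ and $\xi$ is an independent standard Gaussian.

**Theorem 4 (Log-concave posteriors).** *For every integer $d\ge1$ there is a subspace model $\omega$ of dimension less than $\binom{k+d}{d}$ with*
$$D_{\rm KL}(p_\omega\|p_\gamma)\le\frac{2}{\sqrt{d+1}}\,\frac{\operatorname{Tr}\Sigma}{\sigma^2}.$$

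The proof is in Appendix D. Thus $(k+1)^{4/\varepsilon^2}$ dimensions give an error of $\varepsilon\operatorname{Tr}\Sigma/\sigma^2$ for $0<\varepsilon\le1$. The dimension does not depend on the amount or informativeness of the training data, and the error is measured on the scale of the posterior. Probit labels are functions of $Y$, so their joint predictive obeys the same bound.

**Limitations.** The constants are far too large to prescribe a practical value of $s$. Algorithm 1 assumes exact access to $F_d$ and to Gaussian averages. For non-polynomial NNs, Theorem 3 holds only on average over labels generated by the model. Theorem 4 is an existence result, and we do not show that its exponent is optimal. Theorem 2 does not cover methods that violate (1) by inflating the variance.

## 6 CONCLUSION

The subspace hypothesis survives the removal of linearization. At fixed relative accuracy, the joint law of $k$ outputs of any NN with Gaussian weights is carried by a subspace of dimension polynomial in $k$, without inflating the variance. The linear dependence on $k$ does not survive: the exponent must grow like $1/\varepsilon^2$. It remains open whether $O(k^d)$ dimensions suffice for degree $d$, and which common architectures need only nearly linearly many.

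---

# Supplementary Materials

## A EXISTENCE OF A SUBSPACE MODEL OF POLYNOMIAL DIMENSION

### A.1 Proof of Lemma 1

The proof has three parts. We first establish termination and unbiasedness, then bound the change of $Z$ in one pass, and finally sum these changes.

Fix a measurable rule for the eigenvectors in Step 2. Let $\omega_t=\mathcal N(a,PP^\top)$ be the state after $t$ executions of Step 5, and let $\tau$ be the total number of executions. Write $\mathbb E_t$ for expectation given the history up to $\omega_t$.

**Part 1.** If $\zeta,g'$ are independent standard Gaussian vectors, then
$$g_j=\sqrt{r_j}\,\zeta_j+\sqrt{1-r_j}\,g'_j \tag{9}$$
defines a standard Gaussian vector $g$. The measure $\omega_{t+1}$ is the conditional law of $a+Pg$ given $\zeta$. Hence $\mathbb E_t\,\omega_{t+1}=\omega_t$, and the covariance decreases in the Loewner order. The same holds for the returning step, which corresponds to $r_j=1_{j>s}$.

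Let $\mathcal E_t=\operatorname{Tr}(P^\top GP)=\sum_jm_j$. By (2), $\mathcal E_0\le T$. The updated matrix $P$ does not depend on $\zeta$, and $G$ is linear in the current measure. Thus, for $t<\tau$,
$$\mathbb E_t\,\mathcal E_{t+1}=\mathcal E_t-\Delta_t,\qquad\Delta_t:=\sum_jr_jm_j=s^{-2}\Big(sm_s+\sum_{j>s}m_j\Big).$$
Using $\mathcal E_t\ge0$ and the failure of the stopping test, we obtain
$$\mathbb E\sum_{t<\tau}\Delta_t\le T,\qquad \max_jr_jm_j=\frac{m_s}{s^2}\le\frac{\Delta_t}{s},\qquad\Delta_t\ge\frac T{s^3}. \tag{10}$$
It follows that $\mathbb E\tau\le s^3$. Optional stopping for the bounded martingales $\omega_t(A)$, followed by the returning step, gives $\mathbb E\,\omega=\gamma$.

**Part 2.** If $q>s^2$, then $\kappa\ge1$ and (8) follows from $\mathbb E|Z_\omega-Z|\le2Z$. Assume therefore that $q\le s^2$.

Fix the state at a time $t<\tau$. Put $\varphi(g)=\ell(Q(a+Pg))$ and $Z_t=\mathbb E_g\varphi$. Let $\hat\varphi_\alpha$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. By (9), $Z_{t+1}=\mathbb E[\varphi(g)\mid\zeta]$, so
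$$\mathbb E_t(Z_{t+1}-Z_t)^2=\sum_{\alpha\ne0}r^\alpha\hat\varphi_\alpha^2.$$

The terms with $|\alpha|=1$ sum to
$$\sum_jr_j(\mathbb E_g\partial_j\varphi)^2=\sup_{|u|=1}\big(\mathbb E_{\omega_t}\partial_v(\ell\circ Q)\big)^2,\qquad v=\sum_j\sqrt{r_j}\,u_jP_j.$$
Under $\omega_t$, the vector $\partial_vQ$ is a polynomial of degree at most $d-1$ in $g$. By (10), it satisfies $\|\partial_vQ\|_2^2=\sum_jr_jm_ju_j^2\le\Delta_t/s$. Now (7), Hölder's inequality and (4) give
$$\big|\mathbb E_{\omega_t}\partial_v(\ell\circ Q)\big|\le\beta\sqrt q\,Z_t^{1-1/q}\|\partial_vQ\|_q\le\beta q^{d/2}Z_t^{1-1/q}\sqrt{\Delta_t/s}. \tag{11}$$

For the remaining terms we use $r_j\le s^{-2}$, then (3) with $\rho=1/q$, and then $0\le\varphi\le1$:
$$\sum_{|\alpha|\ge2}r^\alpha\hat\varphi_\alpha^2\le\frac{q^2}{s^4}\sum_jq^{-j}\|\varphi^{(j)}\|_2^2\le\frac{q^2}{s^4}Z_t^{2q/(q+1)}\le\frac{q^2}{s^4}Z_t^{2-2/q}.$$
Since $s^{-4}\le\Delta_t/(sT)$ by (10), the two estimates combine to
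$$\mathbb E_t(Z_{t+1}-Z_t)^2\le\kappa^2Z_t^{2-2/q}\,\Delta_t/T. \tag{12}$$

**Part 3.** Let $\tau'$ be the minimum of $\tau$ and the first time at which $Z_t\ge2Z$. Orthogonality of martingale increments, (12) and (10) yield
$$\mathbb E(Z_{\tau'}-Z)^2\le\kappa^2(2Z)^{2-2/q}.$$
We have $(Z-Z_\tau)_+\le|Z_{\tau'}-Z|$, because the right side is at least $Z$ whenever $\tau'<\tau$. As $\mathbb EZ_\tau=Z$,
$$\mathbb E|Z_\tau-Z|=2\,\mathbb E(Z-Z_\tau)_+\le4\kappa Z^{1-1/q}.$$

It remains to treat the returning step. Given the state at time $\tau$, the variable $Z_\omega$ has the law of $\mathbb E[\varphi\mid g_{s+1},\dots,g_p]$. The matrix $\nabla Q\,(P_{s+1},\dots,P_p)$ has mean squared Frobenius norm $\sum_{j>s}m_j\le T/s$. By (5) and the argument for (11),
$$\mathbb E_\tau|Z_\omega-Z_\tau|\le2\,\mathbb E_g\big|(\partial_j\varphi)_{j>s}\big|\le2\beta q^{d/2}\sqrt{T/s}\;Z_\tau^{1-1/q}.$$
By Jensen's inequality, the mean of the right side is at most $2\kappa Z^{1-1/q}$. Adding the two contributions proves (8). ∎

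### A.2 Proof of Theorem 1

We may assume $s<p$. Shifting and scaling the outputs does not affect the algorithm, so let $\mathbb E_\gamma F=0$ and $T=1$. Put
$$Y=Q(\theta)+\delta\xi/\sqrt k$$
with an independent $\xi\sim\mathcal N(0,I_k)$. Under $\gamma$, (2) and (4) give $\|Y\|_2^2\le2$ and $\|Y\|_4^2\le2\cdot3^d$.

Let $R=2\cdot3^d/\delta^2$. A maximal $\delta$-separated set partitions the ball of radius $R$ into at most $(1+2R/\delta)^k$ cells of diameter at most $2\delta$. Together with the complement of the ball, this gives $M\le(3R/\delta)^k$ cells.

Let $Z_i$ and $Z_{i,\omega}$ be the probabilities that $Y$ lies in cell $i$ under $\gamma$ and under $\omega$. Put $e_\omega=\frac12\sum_i|Z_{i,\omega}-Z_i|$. Lemma 1 applies to every cell with $\beta^2=k/\delta^2$. For $q=2k$ we have
$$\kappa^2\le\frac{2(2k)^{d+1}}{\delta^2s},\qquad\sum_iZ_i^{1-1/q}\le M^{1/q}\le\sqrt{3R/\delta}.$$
Consequently, by the assumption on $s$,
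$$(\mathbb E\,e_\omega)^2\le\frac{108\cdot3^d(2k)^{d+1}}{\delta^5s}\le\frac{\delta^8}{4\cdot81^d}.$$

Given $\omega$, couple a copy $Y_\omega$ of $Y$ under $\omega$ with a copy $Y_\gamma$ under $\gamma$ so that they share a cell with probability $1-e_\omega$. Because $\mathbb E\,\omega=\gamma$, the two variables have the same unconditional law. Let $B$ be the event that their cells differ or that $|Y_\gamma|>R$. Then
$$\Pr(B)\le\mathbb E\,e_\omega+2/R^2\le\delta^4/9^d,$$
and the Cauchy-Schwarz inequality gives
$$\mathbb E|Y_\omega-Y_\gamma|^2\le4\delta^2+4\|Y\|_4^2\sqrt{\Pr(B)}\le12\delta^2.$$

Replacing $Y$ by $F(\theta)$ costs at most $\|F-F_d\|_2+\delta$ in root mean square on each side, again because $\mathbb E\,\omega=\gamma$. The triangle inequality proves (6).

For the last assertion take $d+1=\lceil16/\varepsilon^2\rceil\le17/\varepsilon^2$ and $\delta=\varepsilon/12$. Both terms in (6) are then at most $\varepsilon/2$. The bound on the dimension, including rounding, follows from $2(12/\varepsilon)^{13}\le1000^{5/\varepsilon^2}$. ∎

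## B THE LOWER BOUND

### B.1 Proof of Theorem 2

Put $D=d-1$, $b=\lfloor k/(2D)\rfloor$, $m=Db$ and $\eta=1/40$. Then $D^2/b\le\eta^2$ and $b\ge k/(4D)$. The weights are $u=(u_1,\dots,u_D)\in(\mathbb R^b)^D$ and $W\in\mathbb R^{m\times b^D}$. Define
$$\phi(u)=b^{-D/2}\,u_1\otimes\dots\otimes u_D,\qquad F(u,W)=\big(\sqrt D\,u,\;W\phi(u)\big)\in\mathbb R^{2m}.$$
Any remaining $k-2m$ outputs are zero and will be ignored. The two blocks have Hermite degrees $1$ and $D+1$ and squared norms $Dm$ and $m$. Hence $T=(2D+1)m\le3Dm$, and the hypothesis of the theorem implies
$$W_2(F_\#\omega,F_\#\gamma)\le\eta\sqrt m. \tag{13}$$

We show that (13) is incompatible with
$$s\le\eta^4m\,\big(b/(4D^2)\big)^D. \tag{14}$$
This suffices, since $m\ge k/4$ and $16d^3\ge128$ imply that the right side of (14) is at least $10^{-5}(k/(16d^3))^d$.

There are three parts. Under (13) and (14), the output is nearly a polynomial in only $m$ variables. Such a polynomial can be approximately reconstructed from little information. The true output has too much entropy to allow this.

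**Part 1.** Under $\omega$, write $W=W'+W''$ with $W'=\mathbb E[W\mid u]$. Then $W'$ is affine in $u$. The matrix $W''$ is centred and independent of $u$, and its covariance $S\preceq I$ has rank at most $s$. We claim that
$$\|W''\phi(u)\|_2\le4\eta\sqrt m. \tag{15}$$

Let $\bar u=\mathbb E_\omega u$. Comparing means in (13) gives $|\bar u|^2\le\eta^2b$. Choose unit vectors $e_i$ with $\bar u_i\in\mathbb Re_i$, and set $u_i^\perp=u_i-\langle u_i,e_i\rangle e_i$. Each $u_i^\perp$ is a centred Gaussian with covariance at most $I$. The tensor $\phi^\perp=\phi(u^\perp)$ is an orthogonal projection of $\phi(u)$, so
$$|\phi(u)-\phi^\perp|^2=\prod_i(A_i+B_i)-\prod_iA_i,\qquad A_i=\frac{|u_i^\perp|^2}b,\quad B_i=\frac{\langle u_i,e_i\rangle^2}b.$$

The formula for chi-square moments gives $\|\chi_j^2\|_D\le j+D-1$. Hence
$$\|A_i\|_D\le\alpha:=1+D/b,\qquad\|B_i\|_D\le\beta_i:=2(|\bar u_i|^2+D)/b,$$
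and $\sum_i\beta_i\le4\eta^2$. Expand the difference of products and apply Hölder's inequality to each term. This gives
$$\mathbb E|\phi(u)-\phi^\perp|^2\le\prod_i(\alpha+\beta_i)-\alpha^D\le e^{\eta^2}\big(e^{4\eta^2}-1\big)\le5\eta^2.$$
By independence and $S\preceq I$, we get $\mathbb E|W''(\phi(u)-\phi^\perp)|^2\le5\eta^2m$.

Next let $\Gamma=\mathbb E[\phi^\perp\phi^{\perp\top}]$, and let $\tilde u$ be an independent copy of $u$. Each $\langle u_i^\perp,\tilde u_i^\perp\rangle$ is a quadratic Gaussian polynomial with second moment at most $b$. Hölder's inequality and (4) with $q=2D$ give
$$\|\Gamma\|_F^2=b^{-2D}\,\mathbb E\prod_i\langle u_i^\perp,\tilde u_i^\perp\rangle^2\le(4D^2/b)^D.$$
Therefore, by (14),
$$\mathbb E|W''\phi^\perp|^2=\operatorname{Tr}\big(S(I_m\otimes\Gamma)\big)\le\sqrt{sm}\,\|\Gamma\|_F\le\eta^2m.$$
As $1+\sqrt5<4$, this proves (15).

**Part 2.** Write $u$ as an affine function of $g\sim\mathcal N(0,I_m)$ and put $H(g)=(\sqrt D\,u,\,W'\phi(u))$. By (13) and (15), we can couple $g$ with a vector $\Xi\sim F_\#\gamma$ so that $\|\Xi-H(g)\|_2\le5\eta\sqrt m$.

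The second block of $H$ has degree at most $D+1$ and $L^2$ norm at most $(1+5\eta)\sqrt m$. Thus (2) gives
$$\mathbb E\|\nabla H\|_F^2\le Dm+(D+1)(1+5\eta)^2m\le4Dm.$$

Let $\tilde g=\rho g+\sqrt{1-\rho^2}\,g'$, where $1-\rho^2=\eta^2/D$ and $g'$ is a standard Gaussian independent of $(g,\Xi)$. Put $\tilde H=\mathbb E[H(g)\mid\tilde g]$. Then
$$\|H-\tilde H\|_2^2=\sum_j(1-\rho^{2j})\|H^{(j)}\|_2^2\le(1-\rho^2)\,4Dm=4\eta^2m.$$
Hence $\|\Xi-\tilde H\|_2\le7\eta\sqrt m$.

**Part 3.** Write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Data processing and the Gaussian maximum entropy bound in $\mathbb R^{2m}$ give
$$h(\Xi)\le I(g;\tilde g)+h(\Xi-\tilde H)\le\frac m2\log\frac D{\eta^2}+m\log\Big(2\pi e\,\frac{49\eta^2}2\Big).$$

Under $\gamma$, the second block of $F$ given $u$ has law $\mathcal N(0,|\phi(u)|^2I_m)$. Therefore
$$h(\Xi)=m\log(2\pi e)+\frac m2\log D+\frac m2\,\mathbb E_\gamma\log|\phi(u)|^2.$$
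Jensen's inequality and $\mathbb E[1/\chi_b^2]=1/(b-2)$ yield
$$\mathbb E_\gamma\log|\phi(u)|^2\ge-D\log\frac b{b-2}\ge-\log2.$$
Comparing the two expressions for $h(\Xi)$ gives $\eta^2\ge2/2401$. This contradicts $\eta^2=1/1600$. ∎

### B.2 Proof of Corollary 1

The upper bound follows from Theorem 1, since $k\ge10^{24}$ implies $1000k\le k^{9/8}$.

For the lower bound take $d=\lfloor1/(4800\varepsilon^2)\rfloor$. Then $d\ge2$, $d\ge1/(7200\varepsilon^2)$ and $6400d^3\le\varepsilon^{-6}\le\sqrt k$. Theorem 2 applies, and $10^{-5}\ge400^{-d}$ gives
$$s^*(k,\varepsilon)\ge\big(k/(6400d^3)\big)^d\ge k^{d/2}\ge k^{1/(120\varepsilon)^2}.\qquad∎$$

## C PROOF OF THEOREM 3

**(a)** The label distributions for two output vectors $z,z'$ have KL-divergence at most $c|z-z'|^2$. For regression this is an identity. For softmax it holds because the Hessian of log-sum-exp is at most $I/2$.

Average this inequality over an optimal coupling of $F_\#\gamma$ and $F_\#\omega$. Joint convexity of the KL-divergence gives
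$$D_{\rm KL}\big(p_\gamma(Y)\,\|\,p_\omega(Y)\big)\le c\,W_2^2(F_\#\omega,F_\#\gamma).$$
By the chain rule, the left side bounds the average conditional divergence of $Y_{\rm te}$ given $Y_{\rm tr}$. Taking the expectation over $\omega$ proves (a).

**(b)** Here $Q=F$. At input $x_i$, every label has negative log-likelihood at most $\log C+2|f_\theta(x_i)|$. Jensen's inequality gives $p_\gamma(Y)\ge e^{-K}$ for every complete labelling $Y$. Lemma 1 with $\beta^2=n$ and $q=2K$ then yields
$$\mathbb E|p_\omega(Y)-p_\gamma(Y)|\le6\sqrt e\,\kappa\,p_\gamma(Y)\le10\kappa\,p_\gamma(Y).$$
Fix $Y_{\rm tr}$ and sum over $Y_{\rm te}$. The claim follows because the normalizations of two positive vectors $v,w$ are at total variation distance at most $\|v-w\|_1/\|w\|_1$. ∎

## D PROOF OF THEOREM 4

We use three known results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A density $e^{-U}$ on $\mathbb R^k$ with $\nabla^2U\succeq I/L^2$ is the image of $\mathcal N(0,I_k)$ under an $L$-Lipschitz map (Caffarelli, 2000).
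- For a real variable $U$ of finite variance and an independent $\zeta\sim\mathcal N(0,1)$, the information $I(U;tU+\zeta)$ is at most $\frac{t^2}2\operatorname{Var}U$. It equals $\frac{t^2}2\operatorname{Var}U+o(t^2)$ as $t\to0$ (Guo et al., 2005).

If $\operatorname{Tr}\Sigma=0$, then $F$ is constant and there is nothing to prove. Otherwise put
$$v=\sigma^2\sqrt{d+1},\qquad A_0=(\Psi^{-1}+J^\top J/v)^{-1},\qquad c=\frac{v+\sigma^2}{2(d+1)\sigma^4}.$$
Note that $A_0\preceq\Psi$ and $JA_0J^\top\preceq vI$. For $\eta>0$ and Gaussians $\omega=\mathcal N(a,A)$ with $0\preceq A\preceq A_0$, define
$$\Phi(\omega)=D_{\rm KL}(p_\omega\|p_\gamma)+c\,\mathbb E\big|F-\mathbb E[F\mid Y]\big|^2+\eta\big(\mathbb E|\theta|^2+\operatorname{Tr}A\big),$$
where the expectations refer to $\theta\sim\pi_\omega$. We show that $\Phi$ has a small minimum, that $p_\omega$ is strongly log-concave, and that every minimizer has low rank.

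**Part 1.** Integrals against $\pi_\omega$ of continuous functions of polynomial growth are continuous in $(a,A)$. Hence so are $p_\omega(y)$ and $\operatorname{Cov}(F\mid Y=y)$, and Fatou's lemma shows that $\Phi$ is lower semicontinuous. Gaussian integration by parts gives
$$a=\mathbb E\theta+A\,\mathbb E\nabla V(\theta).$$
Thus $a$ is bounded on sublevel sets of $\Phi$, and these sets are compact.

Draw $\theta\sim\pi_\gamma$ and observe $Y'=F(\theta)+\sqrt v\,\xi'$ with fresh standard Gaussian noise. Given $Y'$, the law of $\theta$ is $\pi_\omega$ for some $\omega$ with covariance $A_0$. Averaged over $Y'$, the first term of $\Phi(\omega)$ equals
$$I(Y';Y)\le I(Y';F)\le\operatorname{Tr}\Sigma/(2v),$$
and the second term is at most $c\operatorname{Tr}\Sigma$. A minimizer therefore exists. For small enough $\eta$,
$$\min\Phi\le\frac{\operatorname{Tr}\Sigma}{\sigma^2}\Big(\frac1{\sqrt{d+1}}+\frac1{2(d+1)}\Big)+O(\eta)\le\frac{2\operatorname{Tr}\Sigma}{\sigma^2\sqrt{d+1}}.$$
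Fix such an $\eta$ and a minimizer $\omega=\mathcal N(a,A)$. It satisfies the required KL bound.

**Part 2.** Up to normalization, $p_\omega(y)$ is a Gaussian density with covariance $JAJ^\top+\sigma^2I$, multiplied by $\mathbb E_\omega[e^{-V(\theta)}\mid Y=y]$. Under the Gaussian $\omega$, the conditional law of $\theta$ has a mean affine in $y$ and a fixed covariance. The second factor is therefore log-concave by Prékopa's theorem. Hence
$$-\nabla^2\log p_\omega\succeq I/(v+\sigma^2).$$
By Caffarelli's theorem, $p_\omega=S_\#\mathcal N(0,I_k)$ for a $\sqrt{v+\sigma^2}$-Lipschitz map $S$.

**Part 3.** Suppose that $\operatorname{rank}A\ge\binom{k+d}d$. For $w\in\operatorname{range}A$ and $\theta\sim\pi_\omega$, put $U=\langle w,\theta\rangle$ and $\psi(y)=\mathbb E[U\mid Y=y]$.

The function $\psi$ depends linearly on $w$, and there are $\binom{k+d}d-1$ Hermite polynomials of degrees $1,\dots,d$ on $\mathbb R^k$. We can thus choose $w\ne0$ such that $\psi\circ S$ is orthogonal to all of them. Differentiation gives $\nabla\psi(y)=\sigma^{-2}\operatorname{Cov}(F,U\mid Y=y)$, which is square-integrable because $\pi_\omega$ has finite fourth moments. By (2),
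$$\operatorname{Var}\psi(Y)\le\frac{v+\sigma^2}{d+1}\,\mathbb E|\nabla\psi(Y)|^2=2c\,\mathbb E|\operatorname{Cov}(F,U\mid Y)|^2. \tag{16}$$

Now observe $O=tU+\zeta$ with an independent $\zeta\sim\mathcal N(0,1)$. Given $O$, the law of $\theta$ is $\pi_{\omega'}$ for a Gaussian $\omega'$ with covariance
$$A'=A-\frac{t^2Aww^\top A}{1+t^2w^\top Aw}\preceq A_0.$$
We compare the average of $\Phi(\omega')$ with $\Phi(\omega)$ term by term.

- The KL term increases by $I(O;Y)=I(O;U)-I(O;U\mid Y)$. By dominated convergence this equals $\frac{t^2}2\operatorname{Var}\psi(Y)+o(t^2)$.
- Linear regression of $F$ on $O$, conditionally on $Y$, shows that the second term decreases by at least
$$c\,t^2\,\mathbb E\frac{|\operatorname{Cov}(F,U\mid Y)|^2}{1+t^2\operatorname{Var}(U\mid Y)}=c\,t^2\,\mathbb E|\operatorname{Cov}(F,U\mid Y)|^2+o(t^2).$$
- The average of $\mathbb E|\theta|^2$ is unchanged, and $\operatorname{Tr}A$ decreases by $t^2|Aw|^2+o(t^2)$.

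Together with (16), this gives
$$\mathbb E\,\Phi(\omega')\le\Phi(\omega)-\eta t^2|Aw|^2+o(t^2).$$
Since $Aw\ne0$, this contradicts minimality for small $t$. Hence $\operatorname{rank}A<\binom{k+d}d$. ∎
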